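# Size-Independent Approximation Guarantees for Optimal Gain-Ratio Grouping Tests in Decision Tree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ training examples and a nominal or hierarchical attribute, we seek a grouping of the attribute's values into outcomes that maximizes Quinlan's gain-ratio. The numbers of values, classes and outcomes are unrestricted. Let $\gamma$ be the optimum. We give a randomized polynomial-time algorithm that finds a binary test with gain-ratio $\Omega(\gamma^2/\log(2/\gamma))$. This is a constant-factor approximation whenever $\gamma$ is bounded below. We also obtain an absolute constant factor on every instance, in randomized time $\exp((\log m)^{O(\log\log m)})$. In the other direction, there is no polynomial-time approximation scheme unless P = NP, even when $\gamma\ge 1/2$. Both algorithmic guarantees carry over to the strong data processing constant of the empirical distribution.

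## Motivation

A decision tree learner that meets a many-valued attribute must decide which values share a branch. Almuallim, Akiba and Kaneda (1996) maximized the gain-ratio exactly when the values are the leaves of a tree and each branch is a single category. They left open tests that put several categories in one outcome. Once such grouping is allowed, every partition of the leaves is a legal test, whether the hierarchy is a tree or a directed acyclic graph. C4.5 handles this problem by greedy merging, with no guarantee (Quinlan 1993).

The known alternatives have the following limitations:

- Exact methods for impurity measures sort the values or enumerate hyperplanes (Breiman et al. 1984; Burshtein et al. 1992). They are polynomial only for a bounded number of classes.
- Approximation algorithms for many classes bound the impurity that *remains* after the split (Laber, Molinaro & Mello Pereira 2018; Cicalese, Laber & Murtinho 2019). A test can meet such a bound and have no gain at all.
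- Testing one value against the rest approximates the gain-ratio within $O(\log m)$, a guarantee that deteriorates as the data grow.

The same optimization arises in information theory. Up to an absolute constant, the best gain-ratio equals the strong data processing constant $s^*$ of Ahlswede and Gács (1976); see the appendix. This constant is the initial slope of the information bottleneck curve (Anantharam et al. 2013). Its spectral estimate is only guaranteed to within the reciprocal of the smallest value probability (Makur & Zheng 2020). Bruno and Vaccaro (2026) proved the bottleneck problem NP-hard and asked for approximation algorithms with provable guarantees.

This paper gives guarantees that do not depend on the number of examples, values or classes:

1. For every $k\ge1$, a randomized algorithm running in time $\exp(O((2\log m)^k))$ finds a binary test with gain-ratio at least $c\gamma\,(\gamma/\log(2/\gamma))^{1/k}$, where $c>0$ is absolute. For $k=1$ the time is polynomial.
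2. An absolute constant factor is attainable on every instance in randomized time $\exp((\log m)^{O(\log\log m)})$.
3. Approximation within some constant factor is NP-hard, even when $\gamma\ge1/2$.

Thus, unless NP has randomized algorithms running in time $2^{N^{o(1)}}$, the threshold for NP-hardness of approximating the gain-ratio is a constant strictly between $1$ and $\infty$.

The algorithm nests random applications of the update of Richardson (1972) and Lucy (1974). Its analysis borrows three ideas. Guessing members of a hidden solution and following their neighborhoods comes from Bhaskara et al. (2010). Conditioning until further conditioning stops paying is used by Raghavendra and Tan (2012). Summing information costs over a range of scales is in the spirit of Liu (2025) and Zadik (2026).

We first define the problem and describe the update. We then present the algorithm, its running time, and the hardness result.

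## Problem Definition

Let $X$ and $Y$ be the value and class of a uniformly chosen example. There are $n$ values and $q$ classes, all of which occur. Let $p$ be the law of $X$, so that $p(x)\ge1/m$. Let $K$ be the matrix whose row $K_x$ is the class distribution of value $x$. A distribution $Q$ on values induces the class distribution $QK$. Put $\pi=pK$, and let $K_A$ be the class distribution given $X\in A$.

Logarithms are natural, and $D$ is relative entropy. We write $Q\ll R$ if the support of $Q$ lies in that of $R$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *test* is a partition $\Pi$ of the values into at least two nonempty cells. Its gain-ratio is
$$GR(\Pi)=\frac{I(\Pi;Y)}{H(\Pi)}=\frac{\sum_{A\in\Pi}p(A)\,D(K_A\|\pi)}{\sum_{A\in\Pi}p(A)\log(1/p(A))}.$$
Our problem is as follows:

> Given the examples, find a test whose gain-ratio is close to $\gamma=\max_\Pi GR(\Pi)$.

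We assume $\gamma>0$. Write $GR(A)$ for the gain-ratio of $\{A,A^c\}$. The binary entropy function satisfies $H_2(s)\le s(1+\log(1/s))$, so
$$GR(A)\ge \frac{D(K_A\|\pi)}{1+\log(1/p(A))}.\tag{1}$$
We often use the fact that a random distribution $Q'$ with mean $Q$ satisfies
$$\mathbb E\,D(Q'\|R)=D(Q\|R)+\mathbb E\,D(Q'\|Q).\tag{2}$$

**Lemma 1:** *For $0<p(A)\le 1/2$, let $\eta(A)=D(K_A\|\pi)/\log(1/p(A))$. Then $\eta(A)/3\le GR(A)\le5\eta(A)$, and $\gamma\le5\max_A\eta(A)$.*

**Proof:** The first inequality follows from (1). Put $s=p(A)$ and $u=K_A/\pi\le1/s$. On this range $u\log u-u+1\ge s(u-1)^2/2$. Bounding relative entropy by $\chi^2$ gives
$$(1-s)D(K_{A^c}\|\pi)\le\frac{s^2}{1-s}\,\mathbb E_\pi(u-1)^2\le4sD(K_A\|\pi)=4\eta(A)\,s\log\frac1s .$$
Hence $GR(A)\le5\eta(A)$.

In a general test, the cells of probability at most $1/2$ contribute at most $H(\Pi)\max\eta$ to the gain. At most one cell is larger, and by the display it contributes at most $4H(\Pi)\max\eta$. □

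Any distribution $R$ on values suggests some tests. Give each value the score
$$\varphi(x)=\sum_yK_x(y)\log\frac{RK(y)}{\pi(y)}\in[-\infty,\infty).$$
To *sweep* $R$ is to evaluate all nontrivial binary tests $\{\varphi\ge s\}$. Let $\rho(R)$ be the best gain-ratio among them, or $0$ if there are none.

**Lemma 2:** *If $Q\ll R$, then $D(QK\|\pi)-D(QK\|RK)\le2\rho(R)\,(D(Q\|p)+2)$.*

**Proof:** The left side is $\mathbb E_Q\varphi$. Suppose $s>0$ and $A=\{\varphi\ge s\}$ is nonempty. Then $D(K_A\|\pi)\ge\mathbb E_p[\varphi\mid A]\ge s$, so $A$ is a proper subset. By (1), $\rho=\rho(R)$ is positive and $p(A)\le e^{1-s/\rho}$.

If $\rho=0$, it follows that $\varphi\le0$. Otherwise, integrating the tail bound gives $\mathbb E_p\,e^{\varphi/(2\rho)}\le1+e\le e^2$. Now apply the variational inequality $\mathbb E_Qf\le D(Q\|p)+\log\mathbb E_pe^f$ to $f=\varphi/(2\rho)$. □

## The Richardson–Lucy Update

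Let $R(x\mid y)=R(x)K_x(y)/RK(y)$. For $R'\ll R$, define
$$(R\star R')(x)=\sum_y R'K(y)\,R(x\mid y).$$
This draws a class as $R'$ would, and explains it using the prior $R$. The result is a distribution with $R\star R'\ll R$.

In the analysis, $Q$ is an unknown target and $R$ is the algorithm's approximation to it. Suppose $Q$ is split into pieces, each with its own approximation. The next lemma converts an improvement in predicting *classes* into an equal improvement in approximating *values*. It charges only for what the split reveals about the class.

**Lemma 3:** *Let $Q\ll R$, and let $(Q',R')$ be random with $\mathbb EQ'=Q$ and $Q'\ll R'\ll R$. Then $\mathbb E(Q\star Q')=Q$, and*
$$\mathbb E\,D(Q\star Q'\|Q)\le\mathbb E\,D(Q'K\|QK),$$
$$\mathbb E\,D(Q\star Q'\|R\star R')\le D(Q\|R)-D(QK\|RK)+\mathbb E\,D(Q'K\|R'K).$$

**Proof:** The first claim follows from linearity. The second is data processing through the channel $Q(x\mid y)$.

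For the third, compare the joint laws $Q'K(y)Q(x\mid y)$ and $R'K(y)R(x\mid y)$. Data processing and the chain rule give
$$D(Q\star Q'\|R\star R')\le D(Q'K\|R'K)+\sum_yQ'K(y)\,D\big(Q(\cdot\mid y)\,\|\,R(\cdot\mid y)\big).$$
Since $\mathbb EQ'K=QK$, the last sum has mean $D(Q\|R)-D(QK\|RK)$. □

## Finding a Test with Large Gain-Ratio

The algorithm uses one recursive procedure.

**Procedure** $Draw(t,R)$

1. If $t=0$, sample $x$ from $R$ and return the point mass at $x$.
2. Toss a fair coin until it shows tails. After each head, replace $R$ by $R\star Draw(t-1,R)$.
3. Return $R$.

A *trial of depth $T$* consists of two steps.

**Step I:** Put $R_{T+1}=p$. For $t=T,T-1,\dots,0$, put $R_t=Draw(t,R_{t+1})$.

**Step II:** Sweep each of $R_T,\dots,R_0$.

The parameter $k\ge1$ determines only the number of trials.

**Step III:** For each integer $0\le T\le\log_2\log_2m$, run $\lceil\exp(C(2\log m)^k)\rceil$ independent trials, with $C$ sufficiently large. Return the best test seen.

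**Theorem 1:** *For any finite joint distribution with $\min_xp(x)\ge1/m$ and any real $k\ge1$, with probability at least $0.9$ the algorithm returns a binary test with gain-ratio at least*
$$c\,\gamma\left(\frac{\gamma}{\log(2/\gamma)}\right)^{1/k}.$$

We prove this by biasing the random choices toward an optimal solution. The biased trial succeeds reasonably often, and the bias is small enough to be removed by repetition.

### Guides

A *transcript* $w$ of $Draw(t,R)$ records all its random choices. Let $\mu(w)$ be its probability and $R^w$ its output. There are countably many transcripts, and $R^w\ll R$ for each.

A *guide* with target $Q\ll R$ is a joint law $P$ of a value $X\sim Q$ and a transcript $W$. Let $P_W$ be the law of $W$, and $Q^w$ the law of $X$ given $W=w$. For prices $0<\lambda,\theta\le1$, the cost of the guide is
$$F(P)=\mathbb E\,D(Q^W\|R^W)+\lambda\,\mathbb E\,D(Q^W\|Q)+\theta\,D(P_W\|\mu).$$
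The three terms measure approximation error, fragmentation of the target, and bias.

A guide of minimum cost exists. Indeed, $F$ is lower semicontinuous under pointwise convergence, and its last term makes its sublevel sets tight.

**Lemma 4:** *For $t\ge1$, a guide of minimum cost has the following properties.*

*(a) $F(P)\le D(Q\|R)+\theta\log2$.*

*(b) For each $w$, take a guide for $Draw(t-1,R^w)$ with target $Q^w$. Let $(Q',R')$ be the resulting conditional law and output, and assume $Q'\ll R'$. Let $g'$ be the bias of these guides, averaged over $W$. Then*
$$\mathbb E\,D(Q^WK\|R^WK)\le\mathbb E\,D(Q'K\|R'K)+\lambda\,\mathbb E\,D(Q'K\|Q^WK)+\theta(g'+\log2).$$

*(c) The variable*
$$Z=\log\frac{Q^W(X)}{R^W(X)}+\lambda\log\frac{Q^W(X)}{Q(X)}+\theta\log\frac{P_W(W)}{\mu(W)}-\log\frac{Q(X)}{R(X)}$$
*satisfies $P(Z\ge z)\le2e^{-z/2}$ for all $z\ge0$.*

**Proof:** (a) Compare with the guide that always uses the *empty* transcript, in which the first toss is tails. This transcript has probability $1/2$ and output $R$.

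(b) Let $w'$ be the transcript of the second guide. Extend $w$ by one more head, followed by $w'$, before its final tail. Distinct pairs $(w,w')$ give distinct transcripts. The extended transcript has output $R^w\star R'$ and probability $\mu(w)\mu'(w')/2$, where $\mu'$ is the unbiased law of $w'$.

Define a new guide by giving this transcript probability $P_W(w)P(w'\mid w)$, and giving $X$ the conditional law $Q^w\star Q'$. By Lemma 3, its target is still $Q$. By Lemma 3 and (2), its three cost terms exceed those of $P$ by at most
$$\mathbb E\,D(Q'K\|R'K)-\mathbb E\,D(Q^WK\|R^WK),\qquad \lambda\,\mathbb E\,D(Q'K\|Q^WK),\qquad \theta(g'+\log2),$$
respectively. By minimality, these sum to a nonnegative number.

(c) Let $E$ be a finite nonempty set of pairs $(x,w)$, each of positive probability. Put $\beta=P(E)$, and let $Q_E$ be the law of $X$ given $E$. Then $D(Q_E\|Q)\le\log(1/\beta)$.

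Move a fraction $\varepsilon$ of the mass of each pair in $E$ to the empty transcript, keeping $x$ unchanged. This gives another guide with target $Q$. By direct differentiation, removing the mass changes $F$ by
$$-\varepsilon\beta\,\mathbb E\Big[Z+\log\frac{Q(X)}{R(X)}+\theta\ \Big|\ E\Big]+O(\varepsilon^2).$$

Next consider adding the mass. A transcript's contribution to the first two terms of $F$ is convex and positively homogeneous in the vector $P(\cdot,w)$, hence subadditive. These terms therefore increase by at most
$$\varepsilon\beta\big(D(Q_E\|R)+\lambda D(Q_E\|Q)\big)\le\varepsilon\beta\Big(\mathbb E\Big[\log\frac{Q(X)}{R(X)}\ \Big|\ E\Big]+(1+\lambda)\log\frac1\beta\Big).$$
The last term increases by at most $\varepsilon\beta\theta(1+\log2)$, since $s\log(2s)$ has derivative at most $1+\log 2$ on $(0,1]$.

Letting $\varepsilon\to0$, minimality gives
$$\mathbb E[Z\mid E]\le(1+\lambda)\log(1/\beta)+\theta\log2 .$$
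If $E\subseteq\{Z\ge z\}$, this implies $\beta\le2e^{-z/2}$. Exhaust that event by finite sets. □

### Proof of Theorem 1

**The guided trial.** By Lemma 1, there is a set $A$ with
$$d:=\log(1/p(A))\in[\log2,\log m],\qquad D(K_A\|\pi)\ge\gamma d/5 .$$
Put $\delta=\gamma/120$ and $G=2(\delta^{-1}\log\delta^{-1})^{1/k}\ge2$. Let $T\ge0$ be the largest integer with $G^Td\le\log m$. This is one of the depths tried in Step III. For $0\le t\le T$, put
$$\lambda_t=G^{\,t-T-1},\qquad\theta_t=\delta^{\,t}.$$
Note that $\sum_t\lambda_t\le1$ and $\lambda_0\log m\le d$.

Start with $X\sim Q_{T+1}=p(\cdot\mid A)$ and $R_{T+1}=p$. For $t=T,\dots,1$, generate the transcript $W_t$ of $Draw(t,R_{t+1})$, given $X$, from a minimum-cost guide with target $Q_{t+1}$ and prices $\lambda_t,\theta_t$. At level $0$, take $W_0=X$.

Let $R_t$ be the output at level $t$, and $Q_t$ the law of $X$ given $W_T,\dots,W_t$. Until the last part of the proof, all probabilities refer to this guided trial. Define
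$$a_t=\mathbb E\,D(Q_t\|R_t),\qquad b_t=\mathbb E\,D(Q_tK\|R_tK),$$
$$h_t=\mathbb E\,D(Q_t\|p),\qquad J_t=\mathbb E\,D(Q_tK\|\pi),$$
and let $g_t$ be the mean bias at level $t$. Then $a_{T+1}=h_{T+1}=d$, $b_0=0$ and $g_0=a_1$.

**All levels share one budget.** For $1\le t\le T$, Lemma 4(a) and (2) give
$$a_t+\lambda_t(h_t-h_{t+1})+\theta_tg_t\le a_{t+1}+\theta_t\log2 .$$
These inequalities telescope:
$$\sum_{t=1}^T\lambda_t(h_t-h_{t+1})+\sum_{t=0}^T\theta_tg_t\le2d.\tag{3}$$
Every term on the left is nonnegative. Since $\sum_{s\le t}\lambda_s\le2\lambda_t$, we get $\sum_{t=1}^T\lambda_th_t\le5d$. Also $\lambda_0h_0\le\lambda_0\log m\le d$. Hence
$$V:=\sum_{t=0}^T\lambda_t\big(D(Q_t\|p)+2\big)\quad\text{satisfies}\quad\mathbb EV\le6d+2\le9d.\tag{4}$$
This bound does not depend on $T$, which is why the final guarantee does not depend on $m$.

**Some sweep does well.** Put $y_t=2\,\mathbb E[\rho(R_t)(D(Q_t\|p)+2)]$. Lemma 2 gives $J_t\le b_t+y_t$. By Lemma 4(b) and (2), for $1\le t\le T$,
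$$b_t\le b_{t-1}+\lambda_tJ_{t-1}+\theta_t(g_{t-1}+\log2)\le(1+\lambda_t)b_{t-1}+G\lambda_{t-1}y_{t-1}+\delta\theta_{t-1}(g_{t-1}+\log2).$$
Since $\prod_t(1+\lambda_t)\le3$, iterating and using (3) yields
$$b_T\le3G\sum_{t<T}\lambda_ty_t+12\delta d .$$
By convexity, $\gamma d/5\le J_T\le b_T+y_T$, and $y_T=G\lambda_Ty_T$. Writing $\rho^*=\max_t\rho(R_t)$, we conclude that
$$\mathbb E[\rho^*V]\ge\frac{\gamma d}{60G}.$$

Let $S$ be the event $\rho^*\ge\gamma/(1080G)$. On $S$, the trial finds a test as good as the theorem requires. By (4), the complement of $S$ contributes at most $\gamma d/(120G)$ to $\mathbb E[\rho^*V]$. Since $\rho^*\le\gamma$,
$$\mathbb E[V\mathbf 1_S]\ge\frac{d}{120G}.\tag{5}$$

If $T=0$, this shows that sweeping some point mass succeeds. An unbiased trial draws that point mass with probability at least $1/m$, which suffices. Assume from now on that $T\ge1$.

**Success is not too rare.** Let $\iota_t=\log(Q_t(X)/Q_{t+1}(X))$. Let $\omega_t$ be the logarithm of the ratio of the guided to the unbiased probability of $W_t$, given the earlier transcripts. In particular, $\omega_0=\log(Q_1(X)/R_1(X))$. Summing the variables $Z_t$ of Lemma 4(c) gives the pointwise identity
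$$\sum_{t=1}^T\lambda_t\iota_t+\sum_{t=0}^T\theta_t\omega_t=d+\sum_{t=1}^TZ_t .$$
With superscripts $\pm$ denoting positive and negative parts, it follows that
$$\sum_{t=1}^T\lambda_t\iota_t^++\sum_{t=0}^T\theta_t\omega_t^+\le d+\Xi,\qquad \Xi:=\sum_{t=1}^T(Z_t^++\iota_t^-)+\sum_{t=0}^T\omega_t^- .\tag{6}$$

Each of the $3T+1$ summands of $\Xi$ exceeds $z$ with probability at most $2e^{-z/2}$. For $Z_t^+$ this is Lemma 4(c). For the others it follows from $\mathbb Ee^{-\iota_t}\le1$ and $\mathbb Ee^{-\omega_t}\le1$. Thus $\|\Xi\|_2=O(T)$.

For $t\ge1$ we have $\log(Q_t(X)/p(X))=d+\sum_{s\ge t}\iota_s$. So (6) gives $\lambda_t\log(Q_t(X)/p(X))\le2d+\Xi$, and this bound also holds for $t=0$. The nonnegative variable $D(Q_t\|p)$ is a conditional expectation of $\log(Q_t(X)/p(X))$. Therefore $\|V\|_2=O(T^2d)$. By (5) and Cauchy–Schwarz,
$$\Pr(S)\ge\beta:=c/(G^2T^4).$$

**Removing the bias.** Put $z=2\log(4(3T+1)/\beta)$. With probability at least $\beta/2$, the event $S$ occurs and no summand of $\Xi$ exceeds $z$. On this event, (6) gives
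$$\sum_{t=0}^T\omega_t\le L:=\delta^{-T}\big(d+(3T+1)z\big).$$
The left side is the log-likelihood ratio of the complete transcript. Hence an unbiased trial succeeds with probability at least $(\beta/2)e^{-L}\ge e^{-2L}$.

Finally, $z=O(\log\delta^{-1}+\log T)$, so
$$L\le Cd\,T^2\delta^{-T}\log\delta^{-1}\le Cd\,G^{kT}\le Cd\Big(\frac{\log m}{d}\Big)^k\le C(2\log m)^k .$$
The number of trials in Step III therefore suffices. □

## Time Complexity Analysis

A call to $Draw(t,\cdot)$ with $t\ge1$ makes one direct recursive call on average. A trial therefore uses $O(T^2)$ updates in expectation and $T+1$ sweeps. Each takes $O(nq+n\log n)$ arithmetic operations. Since $n,q\le m$, the expected total time is $\exp(O((2\log m)^k))$.

Finite precision is enough. Some entry of $K$ differs from the corresponding entry of $\pi$ by at least $m^{-2}$, so Pinsker's inequality and (1) give $\gamma\ge m^{-5}$. The update involves no subtraction, so it multiplies relative errors by at most a constant. Toss the coins of a trial first. If they call for $u$ updates, floating-point numbers of $O(u+\log m)$ bits preserve transcript probabilities within a constant factor and finite scores within $m^{-20}$. The resulting additive error in Lemma 2 is negligible.

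In particular, fix $\gamma_0>0$ and consider instances with $\gamma\ge\gamma_0$. Taking $k=1$ gives a factor depending only on $\gamma_0$, in polynomial time. Taking $k=1+\log(1/\gamma_0)$ gives an absolute constant factor, in quasi-polynomial time.

## Weakly Informative Attributes

When $\gamma$ is tiny, we first amplify it by observing several labels of the same value. Let
$$\Psi(z)=|z|\log(1+|z|).$$
This function is even and convex, and $\Psi(z+z')\le2\Psi(z)+2\Psi(z')$. For $z\ge-1$,
$$\tfrac12\Psi(z)\le(1+z)\log(1+z)-z\le2\Psi(z).\tag{7}$$

For a signed vector $v$ on classes, put $N(v)=\sum_y\pi(y)\Psi(v(y)/\pi(y))$. Let $\Delta=\max_xN(K_x-\pi)$. By (1) and (7), $\Delta\le2\gamma(1+\log m)$.

Let $\bar K_x=(K_x+\pi)/2$. Let $K^{(j)}$ be the channel that maps $x$ to $j$ independent draws from $\bar K_x$.

**Lemma 5:** *If $\tau:=\sqrt{j\Delta}\le1/4$, then for every $Q$,*
$$c\,D(QK\|\pi)-C\tau\Delta\ \le\ \frac1jD(QK^{(j)}\|pK^{(j)})\ \le\ C\,D(QK\|\pi)+C\tau\Delta .$$

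**Proof:** By (7), class distributions $a,b$ satisfy $D(a\|b)\le4N(a-b)$ if $b\ge\pi/2$, and $D(a\|b)\ge N(a-b)/4$ if $b\le2\pi$. With $TV$ denoting total variation distance, convexity gives
$$N((Q'-Q'')K)\le4\Delta\,TV(Q',Q'').\tag{8}$$

By the chain rule, the middle expression in the lemma is an average over $l<j$ of the terms $\mathbb E\,D(Q_z\bar K\|p_z\bar K)$. Here $z$ is a sequence of $l$ labels generated under $Q$, and $Q_z,p_z$ are the posteriors under the two priors. By Pinsker's inequality, the law of $z$ given any value is within $\tau$ of $\pi^{\otimes l}$.

For the upper bound, this implies $\mathbb E\,TV(Q_z,Q)\le2\tau$ and $\mathbb E\,TV(p_z,p)\le4\tau$. Since $p_z\bar K\ge\pi/2$, (8) bounds each term by $CN((Q-p)K)+C\tau\Delta$.

For the lower bound, let $\nu$ be the pointwise minimum of the laws of $z$ under $Q$ and under $p$. Its mass is at least $1-2\tau\ge1/2$. Let $\bar Q$ and $\bar p$ be the averages of $Q_z$ and $p_z$ under normalized $\nu$. They are within $2\tau$ of $Q$ and $p$, and $\bar p\le2p$. By joint convexity and (8), each term is at least
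$$\tfrac12D(\bar Q\bar K\|\bar p\bar K)\ge cN((Q-p)K)-C\tau\Delta .$$

By (7), $N((Q-p)K)$ is within a factor $2$ of $D(QK\|\pi)$. □

**Theorem 2:** *For every sample of $m$ examples, a binary test with gain-ratio at least $c\gamma$ can be found with probability at least $0.8$ in expected time $\exp((\log m)^{O(\log\log m)})$.*

**Proof:** We may assume $m$ is large. Put $k=5\log\log m$. If $\gamma\ge(\log m)^{-4}$, Theorem 1 suffices.

Otherwise, some power of two $j\le m^5$ satisfies $\frac12(\log m)^{-4}<j\gamma\le(\log m)^{-4}$. For this $j$, we have $\tau=o(1)$ and $\tau\Delta=o(\gamma)$. Let $GR_j$ denote gain-ratio under $K^{(j)}$. Lemmas 1 and 5 give, uniformly in $A$,
$$c\,GR(A)-o(\gamma)\le GR_j(A)/j\le C\,GR(A)+o(\gamma).\tag{9}$$
In particular, the best binary test has $GR_j\ge cj\gamma$.

The channel $K^{(j)}$ has too many outputs to list. Draw $z_1,\dots,z_{m^8}$ independently from $pK^{(j)}$, and form the joint distribution $\hat P(x,i)=p_{z_i}(x)/m^8$, with the index $i$ as the class.

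The split information and gain of $\{A,A^c\}$ are determined by the means of $p_z(A)$ and $H_2(p_z(A))$. By Hoeffding's inequality and a union bound over $2^n$ sets, with probability $1-o(1)$ all these means are preserved within $m^{-3}$. Then every value has probability at least $1/(2m)$ under $\hat P$. Also, every binary gain-ratio under $\hat P$ is within $O(1/m)=o(j\gamma)$ of $GR_j$.

Theorem 1, applied to $\hat P$, now finds a set $A$ with $GR_j(A)\ge cj\gamma$. By (9), $GR(A)\ge c\gamma$. Since $\gamma$ is unknown, try the original instance and every power of two $j\le m^5$, and keep the test that scores best on the original sample. □

## Hardness of Approximation

A *three-terminal cut* of a multigraph is a set of edges whose removal separates three given vertices from one another. We use the following fact. There is $\varepsilon_0>0$ such that, for multigraphs with $M$ edges, it is NP-hard to estimate the minimum size $\kappa$ of such a cut within $\varepsilon_0M$. This follows from the linear-size reduction from Max-Cut of Dahlhaus et al. (1994) and the hardness of approximating Max-Cut (Arora et al. 1998).

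**Theorem 3:** *There is $\varepsilon>0$ such that finding a test with gain-ratio at least $(1-\varepsilon)\gamma$ is NP-hard, even for samples with $\gamma\ge1/2$.*

**Proof:** Delete isolated nonterminals, and add $10M$ edges between each pair of terminals. The vertices are the attribute values. Fix an integer $a\ge7/\varepsilon_0$ and then a sufficiently large integer $\ell$. Below, $o(1)$ refers to $\ell\to\infty$, uniformly over graphs. Create the following classes:

- Each edge has its own class, with $a$ examples at each endpoint.
- Each terminal has its own class, with $\ell M$ examples at that terminal.
- A *common* class has $\deg(v)$ examples at each nonterminal $v$, and $M$ at each terminal. Its size $B$ lies in $[3M,5M]$.

Thus $m=3\ell M+O(aM)$. If $\mathrm{cut}(\Pi)$ counts the edges between cells, then
$$m(1-GR(\Pi))=\frac{2a\log2\cdot\mathrm{cut}(\Pi)+B\,H(\Pi\mid\text{common class})}{H(\Pi)}.\tag{10}$$
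Put $\Lambda=2a\log2\cdot(30M+\kappa)/\log3$. An optimal three-terminal cut gives a three-cell test with $H(\Pi)=\log3-o(1)$. For this test, (10) is at most $\Lambda+6M$.

Now consider any test. Let $s_i$ be the number of common-class examples in the $i$th cell that contains no terminal, and put $U=\sum_is_i\log(B/s_i)$. The numerator of (10) is at least $2a\log2\cdot\mathrm{cut}(\Pi)+U$.

The $i$th such cell holds $(a+1)s_i$ examples, and $B/s_i\ge5/2$. Hence both the total probability of these cells and their contribution to $H(\Pi)$ are at most $o(1)\,U/M$. The remaining contribution depends on how the terminals are placed:

- If they lie in three cells, it is $\log3+o(1)$, and $\mathrm{cut}(\Pi)\ge30M+\kappa$.
- If they lie in two cells, it is $H_2(1/3)+o(1)$, and $\mathrm{cut}(\Pi)\ge20M$.
- If they lie in one cell, it is at most the probability of the other cells, which is $o(1)\,U/M$.

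We have $\kappa\le M$ and $20/H_2(1/3)>31/\log3$. A ratio of sums is at least the smaller of the termwise ratios, so in every case (10) is at least $\Lambda-M$.

Therefore $|m(1-\gamma)-\Lambda|\le6M$. For large $\ell$, this gives $\gamma\ge1/2$, and also $m\le4\ell M$. Take $\varepsilon=1/(4\ell)$. A test with gain-ratio at least $(1-\varepsilon)\gamma$ determines $\Lambda$ within $7M$, and hence $\kappa$ within $7M/a\le\varepsilon_0M$. □

## Conclusion and Extensions

With unrestricted grouping and arbitrarily many classes, the gain-ratio has no polynomial-time approximation scheme unless P = NP. It nevertheless admits guarantees that are independent of the size of the data. On instances whose optimum is bounded below, a constant factor is attainable in randomized polynomial time.

We have not obtained an absolute constant factor in polynomial time on all instances. For small $\gamma$, Theorem 2 needs slightly more than quasi-polynomial time. The obstacle is that each level of recursion multiplies our bound on the bias by about $1/\gamma$. Replacing this multiplier by a constant would settle the question. We have also made no attempt to optimize the constants or the degree of the polynomial, and we make no claim of practical efficiency.

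## Appendix

The strong data processing constant is
$$s^*=\sup_{Q\ne p}\frac{D(QK\|\pi)}{D(Q\|p)}.$$
The following comparison shows that the gain-ratios returned in Theorems 1 and 2 are lower bounds on $s^*$ that satisfy the same guarantees, with $s^*$ in place of $\gamma$. The proof is a level-set argument in the style of Marcinkiewicz interpolation.

**Lemma 6:** $\gamma\le s^*\le C\gamma$.

**Proof:** For the first inequality, apply the definition of $s^*$ to each cell of a test.

For the second, let $(\mathcal Sf)(y)=\mathbb E[f(X)\mid Y=y]-\mathbb Ef(X)$. The positive and negative parts of $Q/p-1$ each have mean at most $1$. By (7), it is enough to show that
$$\mathbb E\Psi(\mathcal Sf)\le C\gamma\sigma^2\quad\text{whenever } f\ge0,\ \mathbb Ef\le1,\ \sigma^2=\mathbb E\Psi(f).$$

Consider a set $A$ of probability $0<s\le1/2$. Then $\mathcal S\mathbf 1_A=sz$, where $z=K_A/\pi-1$. Lemma 1 and (7) give $\mathbb E\Psi(z)\le6\gamma\log(1/s)$. Split $sz=u+v$, where $u$ is the part on which $|z|\le s^{-1/2}$. Then
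$$\mathbb Eu^2\le12\gamma s^{3/2},\qquad |v|\le1,\qquad\mathbb E|v|\le12\gamma s .$$
A set with $s>1/2$ has such a decomposition too, because $\mathcal S\mathbf 1_A=-\mathcal S\mathbf 1_{A^c}$.

Apply this to the sets $A_t=\{f>t\}$, with probabilities $s_t$. We have
$$\mathcal Sf=\int_0^\infty\mathcal S\mathbf 1_{A_t}\,dt,\qquad\sigma^2=\int_0^\infty\Psi'(t)s_t\,dt,\qquad\Psi'(t)\ge\log(1+t).$$
Call $t$ *heavy* if $t\ge2$ and $s_t\ge t^{-4}$, and *light* otherwise. We bound three parts of $\mathcal Sf$.

For heavy $t$, Markov's inequality gives $s_t\le1/2$. Since $\int s_t\,dt\le1$, Jensen's inequality gives
$$\mathbb E\Psi\Big(\int_{\rm heavy}s_tz_t\,dt\Big)\le24\gamma\int_{\rm heavy}s_t\log t\,dt\le24\gamma\sigma^2 .$$

Since $|v_t|\le1$ and $\Psi'$ is increasing,
$$\mathbb E\Psi\Big(\int_{\rm light}v_t\,dt\Big)\le\int_0^\infty\Psi'(t)\,\mathbb E|v_t|\,dt\le12\gamma\sigma^2 .$$

Since $\Psi(z)\le z^2$, Minkowski's inequality gives
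$$\mathbb E\Psi\Big(\int_{\rm light}u_t\,dt\Big)\le12\gamma\Big(\int_{\rm light}s_t^{3/4}\,dt\Big)^2 .$$
For $t<2$ we have $s_t\le\min(1,2\sigma^2/t^2)$, so this range contributes at most $3\sqrt2\,\sigma$ to the last integral. For light $t\ge2$ we have $s_t^{3/4}\le s_t^{1/2}/t$, so by Cauchy–Schwarz this range contributes at most $\sigma$.

Combining the three parts with $\Psi(z+z')\le2\Psi(z)+2\Psi(z')$ completes the proof. □
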